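# A Smoothness Barrier for Ensembles of Trees of Stochastically Increasing or Student t Copulas

Claude

*Autonomous unpublished manuscript*

***Abstract*—The ensemble-of-trees of pairwise copulas (ETPC) describes spatial extremes by averaging Markov trees over the spanning trees of a lattice. We show that no choice of edge weights lets its tail dependence vary as smoothly as that of standard max-stable fields. Suppose that the edge copulas are all stochastically increasing, or all Student t with nonnegative correlations. If sites on opposite sides of an $n\times n$ block have tail dependence at most $1-\Delta$, then some two neighbors have tail dependence at most $1-c\Delta^2n^{-1+c}$, where $c>0$ is a small absolute constant. Consequently, these models misstate some excess extremal coefficient of a Brown–Resnick or Schlather field by a power of $n$ whenever the smoothness parameter is close to 2. In contrast, a suitable mixture of only two trees attains the order $1/n$. The proof rests on a new inequality for random paths in negatively associated forests of arbitrary planar graphs. It also shows that every random spanning tree of the grid with product weights has an edge of polynomial expected stretch.**

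***Index Terms*—Spatial extremes, ensemble of trees, tail dependence, lower bound, negative association, circle packing.**

## I. Introduction

Extreme rainfall and heat often vary smoothly in space, so that nearby sites exceed a high threshold almost simultaneously. This smoothness can be read from the tail dependence coefficient $\lambda$. For Schlather fields with powered exponential correlation [2] and Brown–Resnick fields with power variogram [3], $1-\lambda$ is of order $|h|^{\alpha/2}$ at a small lag $h$, where $0<\alpha\le2$. A model for finely gridded data should be able to reproduce this behavior.

Yu, Uy, and Dauwels [1] proposed the ETPC model for such data, building on tree-averaged distributions [4], [5]. They proved a lower bound on its tail dependence coefficients and tested it on a Schlather field. Hu, Peng, and Segers [6] bound these coefficients from both sides on a single tree. Cisneros, Hazra, and Huser [7] use tree mixtures to overcome the rigidity of a single tree. These works leave open how much the ensemble can achieve when every weight and every copula is chosen freely.

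The question concerns the geometry of a random spanning tree. For equal weights, its paths are fractal, with known exponents [8], [9]. Aizenman and Burchard [10] derive roughness of random curves from uniform bounds on crossing probabilities, and [11] applies this approach to spanning trees. Such bounds fail for arbitrary weights, which can make any prescribed tree certain. For arbitrary weights, Cai's inequality [12] gives visit probabilities of order at least $N^{-1/2}$ on $N$ vertices. This is exactly the order $1/n$ that a smooth field requires, so it yields no obstruction. For expected stretch on the grid, Alon, Karp, Peleg, and West [13] showed that the optimum over all tree distributions has order $\log n$.

In this paper, we improve the square-root order by a power of $N$ for crossing families of paths. The inequality holds for every negatively associated forest in every planar graph. From it we obtain a smoothness barrier for the ETPC model with stochastically increasing copulas, or with nonnegatively correlated t copulas. We also raise the stretch lower bound from logarithmic to polynomial for all negatively associated spanning trees of the grid. To our knowledge, these are the first such polynomial bounds that are uniform over the weights. Our exponent is very small, so the results are asymptotic and do not conflict with the experiments in [1].

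We use circle packing in the spirit of geometric separator theorems [14]; see [15] for an earlier application to spanning forests. Flatness is measured by Jones's theorem [16]. The deterministic local direction that we construct is reminiscent of the tangent fields of [17].

Section II defines the model. Section III presents the path inequality, and Section IV derives its consequences and two complementary examples. Section V concludes. The longer proofs are in the appendices.

## II. Ensembles of Trees on a Lattice

### A. The Model

Consider a finite rectangular sublattice of $\mathbb Z^2$ with a copula on each edge. Draw a spanning tree $T$. Given $T$, draw $(U_x)$ as the Markov tree with uniform margins and these edge copulas. The ETPC model uses the decomposable prior

$$P(T)\propto\prod_{e\in T}\beta_e,\tag{1}$$

where $\beta_e\ge0$ and some tree has positive weight. We do not require the copulas to have densities.

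The copulas are *admissible* if one of the following holds.

1) Every edge copula is stochastically increasing (SI) in both directions: $P(U_x>u\mid U_y=s)$ is nondecreasing in $s$ under that copula.
2) Every edge copula is a Student t copula with correlation in $[0,1)$. The parameters may vary between edges.

The first condition is the one assumed in the propositions of [1]. It covers all extreme-value copulas [18] and the positively dependent Gaussian, Clayton, and Frank copulas. The second covers the model fitted to the rainfall data in [1].

### B. Negative Association

A random edge set is *negatively associated* (NA) if increasing functions of disjoint sets of edges have nonpositive covariance. By induction,

$$E\prod_j g_j\le\prod_j Eg_j\tag{2}$$

for nonnegative increasing functions of disjoint edge sets. The property passes to complements and restrictions. Every prior (1) is NA [19], [20, Ch. 4].

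### C. Measuring Smoothness

For $u\in[1/2,1)$, put

$$\rho(x,y)=1-P(U_x>u\mid U_y>u)=\frac{E\,|1_{U_x>u}-1_{U_y>u}|}{2(1-u)}.$$

We also allow $u=1$, meaning the limit $\rho=1-\lambda$, when it exists. For a max-stable field this is the extremal coefficient minus one.

Fix an $n\times n$ block of sites, $n\ge2$. Let $\delta$ be the maximum of $\rho$ over its edges. Let $\Delta$ be the minimum of $\rho$ over pairs of sites on opposite sides of the block. Since $\rho$ is a pseudometric,

$$\delta\ge\Delta/n.\tag{3}$$

A field with $\alpha=2$, sampled at spacing $1/n$, attains (3) up to a constant.

## III. Random Paths in Planar Forests

Let $H$ be a simple planar graph with $N$ vertices, and let $F$ be an NA random forest in $H$. Paths are simple and have at least one edge. Let $\gamma$ be a random path, possibly empty, with at most one edge outside $F$. It may depend on $F$ and on additional randomness in any way.

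*Theorem 1:* There is an absolute $\kappa\in(0,1/3]$ with the following property. Let $\mathcal A_1,\mathcal A_2$ be deterministic families of paths such that every member of $\mathcal A_1$ meets every member of $\mathcal A_2$. If $P(\gamma\in\mathcal A_i)\ge w>0$ for $i=1,2$, and $P(v\in\gamma)\le r$ for every vertex $v$, then

$$Nr^{2+\kappa}\ge w^3/16.$$

Counting intersections of two independent copies gives only $Nr^2\ge w^2$. To gain a power, we repeatedly redraw and coarsen the graph, halving the quantity $Nr^2$ each time. We may assume that $\gamma$ is empty unless it belongs to $\mathcal A=\mathcal A_1\cup\mathcal A_2$.

### A. Packings

An *$(A,r)$-packing* consists of a plane drawing of $H$, at most $A/r^2$ closed discs $D_i$ with disjoint interiors, and an index set $I(\pi)$ for each path $\pi$. Write $a_i$ for the radii, $a_*=\min a_i$, and $D_i^+$ for the closed $a_*$-neighborhood of $D_i$. We require that:

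1) $\bigcup_{i\in I(\pi)}D_i$ is connected, and $\pi\subset\bigcup_{i\in I(\pi)}D_i^+$;
2) paths that meet have a common index;
3) $P(i\in I(\gamma))\le r$ for each $i$, where $I(\emptyset)=\emptyset$.

Two independent copies of $\gamma$ meet with probability at least $w^2$. Hence every packing satisfies

$$A\ge w^2.\tag{4}$$

Koebe's theorem [21] states that every finite simple planar graph is the tangency graph of discs with disjoint interiors. Joining the centers therefore gives an $(Nr^2,r)$-packing. The same theorem converts tilings into packings.

*Lemma 1:* Draw $H$ in the plane, and tile a square by $m$ closed convex polygons with at most six corners each. Suppose that each polygon, and the closed exterior of the square, meets $\gamma$ with probability at most $\tau$. Then there is a $(Cm\tau^2,2\tau)$-packing, with $C$ absolute.

*Proof:* See Appendix A. ∎

### B. Coarsening

*Proposition 1:* There is an absolute $K\ge8$ with the following property. Suppose there is an $(A,r)$-packing with $r\le w^3/K$. After making $\gamma$ empty on an event of probability at most $Kr$, there is an $(A/2,r')$-packing with $2r\le r'\le Kr$.

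*Proof:* See Appendix B. ∎

The idea is as follows. At a suitable scale, the paths are nearly straight. Negative association forces them to follow mostly strips that $F$ is likely to cross. Because $F$ has no cycle, such strips are essentially parallel. Thin cells in their direction are then rarely visited.

*Proof of Theorem 1:* Put $w_0=w/2$ and $r_0=r$. Apply Proposition 1 with $w_0$ in place of $w$ as long as $r_j\le w_0^3/K$. The $r_j$ at least double, so the total discarded probability is at most $2w_0^3\le w_0$. Both families thus retain probability at least $w_0$ throughout.

At the final index $j$, we have $K^{j+1}r>w_0^3$, and (4) gives $2^{-j}Nr^2\ge w_0^2$. With $\kappa=1/\log_2K$, it follows that

$$Nr^2\ge\tfrac12w_0^2\,(w_0^3/r)^\kappa\ge\tfrac12w_0^3r^{-\kappa}.\qquad∎$$

## IV. Theoretical Results

### A. Lower Bounds

We begin with a single tree. For $u<1$, define $\rho_T$ like $\rho$, but conditionally on $T$. It is a pseudometric with values in $[0,1]$, and $\rho=E\rho_T$. The next lemma is a finite-threshold counterpart of the monotonicity in [6, Prop. 2.5].

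*Lemma 2:* For admissible copulas, if the tree path from $x$ to $y$ is contained in the tree path from $v$ to $v'$, then

$$\rho_T(x,y)\le4\rho_T(v,v').\tag{5}$$

*Proof:* See Appendix C. ∎

No other property of the copulas is needed.

*Proposition 2:* There is an absolute $c\in(0,1)$ with the following property. Let $T$ be an NA random spanning tree of the lattice. Let $\rho_T$ be any pseudometrics with values in $[0,1]$ that satisfy (5), and define $\delta,\Delta$ from $\rho=E\rho_T$. Then every $n\times n$ block satisfies

$$\delta\ge c\,\Delta^2\,n^{-1+c}.\tag{6}$$

*Proof:* See Appendix D. ∎

*Theorem 2:* Inequality (6) holds for every ETPC model with admissible copulas, for all edge weights, all blocks, and all $u\in[1/2,1]$.

*Proof:* For $u<1$, combine Lemma 2 and Proposition 2. The constant does not depend on $u$, so we may let $u\to1$. ∎

Put $\alpha_0=2-2c<2$. The following corollary applies to the fields of Section I, with fixed parameters, sampled at spacing $1/n$.

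*Corollary 1:* Let $\alpha\in(\alpha_0,2]$. Suppose a target $\rho^*$ is within a factor $B$ of $(|x-y|/n)^{\alpha/2}$ on the block. If an ETPC model with admissible copulas has $\rho$ within a factor $R$ of $\rho^*$ on the block, then

$$R\ge(c/4)^{1/3}B^{-1}n^{(\alpha-\alpha_0)/6}.$$

*Proof:* Insert $\delta\le RBn^{-\alpha/2}$ and $\Delta\ge1/(2RB)$ into (6). ∎

*Corollary 2:* Every NA random spanning tree of the $n\times n$ grid has a grid edge $xy$ with $E\,d_T(x,y)\ge cn^c/2$, where $d_T$ is the distance in the tree.

*Proof:* Apply Proposition 2 to $\rho_T=\min\{1,d_T/(n-1)\}$, for which $\Delta=1$. ∎

### B. Complementary Examples

*Proposition 3:* The following are attainable with SI copulas, for all $u\in[1/2,1]$ and with absolute constants.

1) On the $n\times n$ grid, an equal mixture of two spanning trees with shared edge copulas has $\rho(x,y)\asymp|x-y|/n$ for all pairs.
2) An ETPC model with equal weights, on a sufficiently large lattice, has an $n\times n$ block with $\Delta\ge1/C$ and $\delta\le Cn^{-3/4}(\log 2n)^C$.

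*Proof:* See Appendix E. ∎

The first example locates the obstruction in the prior (1): general tree mixtures do not suffer from it. The second shows that $c$ in (6) cannot exceed $1/4$.

## V. Conclusion

Consider ETPC models with admissible copulas and $\Delta$ bounded away from zero. The supremum of the exponents $a$ for which they can achieve $\delta=O(n^{-a})$ lies in $[3/4,1)$, whereas the smoothest standard max-stable fields require $a=1$. With these copulas, reaching that value requires a prior that is not negatively associated.

We have not determined the optimal exponent; in particular, it remains open whether unequal weights can beat $3/4$. Lemma 2 also does not cover models that combine t copulas with other families.

## Appendix A
## Proof of Lemma 1

Regard the polygons and the exterior as the cells of a decomposition of the sphere. It has $O(m)$ vertices and, by Euler's formula, $O(m)$ sides.

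The drawing is nowhere dense, so an arbitrarily small translation makes it avoid the vertices. A sufficiently small translation creates no new intersection between a path and a cell, because these are finitely many compact sets.

The barycentric subdivision is a simple triangulation. Each triangle corresponds to a vertex $v$, a side $s$, and a cell $z$. Apply Koebe's theorem to this triangulation, and map the sphere homeomorphically onto the triangulation obtained by joining centers. Keep only the discs of sides and cells.

In every triangle, replace the barycentric coordinate $b$ of $v$ by $b^j$, preserving the ratio of the other two coordinates. These maps form a homeomorphism of the sphere. As $j\to\infty$, it pushes the drawing uniformly toward the segments $sz$. Each such segment lies in $D_s\cup D_z$. For large $j$, the part of the drawing in that triangle therefore lies in $D_s^+\cup D_z^+$.

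Let $I(\pi)$ consist of the cells met by $\pi$ and all their sides. Since $\pi$ passes between cells through common sides, the first packing requirement holds. Paths that meet share a cell, which gives the second. A side belongs to two cells, so the third holds with $2\tau$.

## Appendix B
## Proof of Proposition 1

Let $L$ be a sufficiently large absolute power of two, and set

$$J=L^5,\qquad\Lambda=JL,\qquad\varepsilon=L^{-10},\qquad h=10L^2.$$

The letter $C$ denotes absolute constants independent of $L$. Squares are closed, $\ell(Q)$ is the side of $Q$, and $jQ$ is its concentric enlargement. We use two classical results.

- The maximal function over axis-parallel squares satisfies $\|Mf\|_2\le C\|f\|_2$.
- Jones's theorem [16]: let $\Gamma\subset\mathbb R^2$ be compact and connected, and let $b_\Gamma(Q)\ell(Q)$ be the least width of a strip containing $\Gamma\cap3Q$. Then $\sum_Qb_\Gamma(Q)^2\ell(Q)\le C\,\mathrm{length}(\Gamma)$, where the sum is over dyadic squares.

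### A. A Crossing Estimate

Define

$$f=r\sum_ia_i^{-1}1_{D_i},\qquad\omega(Q)=\frac1{\ell(Q)}\int_{9Q}f.$$

Then $\|f\|_2^2\le\pi A$. Let $R$ be a rectangle with longest side $l$, let $0<b\le l$, and let $R^b$ be the $b$-neighborhood of $R$. We claim that

$$P(\gamma\cap R\text{ contains a connected set of diameter}\ge d)\le\frac2d\int_{R^b}f+C\frac{l^2}{b^2}r.\tag{7}$$

Consider the discs for which $D_i^+$ meets $R$, and put $b'=\max(b/3,a_*)$. Each one with $a_i\ge b/3$ contains a disc of radius $b'$ lying in $R^{3b'}$. By area, there are at most $Cl^2/b^2$ of these, which accounts for the last term.

The remaining discs lie in $R^b$. If those indexed by $I(\gamma)$ cover the connected set after enlargement, then their radii satisfy $\sum4a_i\ge d$. Markov's inequality and $\int_{D_i}f=\pi ra_i$ give (7).

Let $X(Q)$ be the event in (7) with $R=7Q$ and $d=\ell(Q)$. Taking $b=\ell(Q)$ gives

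$$P(X(Q))\le2\omega(Q)+Cr.\tag{8}$$

### B. Choosing the Scale

We need three sums over dyadic squares. First, $Mf\ge\omega(Q)/(81\ell(Q))$ on $Q$. Summing a geometric series at each point gives

$$\#\{Q:\omega(Q)>s\}=\int\sum_{\omega(Q)>s}\frac{1_Q}{\ell(Q)^2}\le\frac C{s^2}\|Mf\|_2^2\le\frac{CA}{s^2}.\tag{9}$$

Second, call $Q$ *even* if $f$ has mean at most $2\omega(Q)/\ell(Q)$ on every dyadic square of side $\varepsilon\ell(Q)$ in $3Q$. Let $f_\ell$ denote the dyadic average of $f$ at side $\ell$. If $\ell=\ell(Q)$, then $f_\ell\le\omega(Q)/\ell$ on $3Q$. An uneven square therefore satisfies $\int_{3Q}(f_{\varepsilon\ell}-f_\ell)^2\ge\varepsilon^2\omega(Q)^2$. Orthogonality of martingale differences yields

$$\sum_{Q\text{ uneven}}\omega(Q)^2\le9\varepsilon^{-2}\log_2(1/\varepsilon)\|f\|_2^2\le C\varepsilon^{-3}A.\tag{10}$$

Third, let $\Gamma=\bigcup_{i\in I(\gamma)}\partial D_i$, which is connected, and put $\nu(Q)=P(b_\Gamma(Q)>\varepsilon)$. We claim that

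$$\sum_{\omega(Q)>r}\omega(Q)\nu(Q)\le C\varepsilon^{-2}A.\tag{11}$$

For any dyadic square $R$,

$$\sum_{Q\subset R}b_\Gamma(Q)^2\ell(Q)\le C\,\mathrm{length}(\Gamma\cap5R).$$

This is immediate if $\Gamma$ misses $3R$, and follows from Jones's theorem if $\Gamma\subset5R$. Otherwise, the length on the right is at least $\ell(R)$, and we apply the theorem to the connected set $(\Gamma\cap3R)\cup\partial(3R)$.

Discs of radius at most $\ell(R)$ contribute at most $2\int_{9R}f$ to the expected length. At most $C$ larger discs meet $5R$, and each contributes at most $Cr\ell(R)$. Hence, if $\omega(R)>r$,

$$\sum_{Q\subset R}\ell(Q)\nu(Q)\le C\varepsilon^{-2}\int_{9R}f\le C\varepsilon^{-2}\int_RMf.$$

Apply this to the maximal members of the finite family $\{Q:\omega(Q)>r,\ \omega(Q)/\ell(Q)>s\}$. The sum of $\ell(Q)\nu(Q)$ over that family is at most $C\varepsilon^{-2}\int_{\{Mf>s/81\}}Mf$. Integrating over $s>0$ proves (11).

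Now put

$$W(\tau)=\tau^2\,\#\{Q\text{ uneven}:\omega(Q)>\tau\}+\tau\sum_{\omega(Q)>\tau}\nu(Q).$$

By (10) and (11), $\sum_{j\ge0}W(2^jr)\le C\varepsilon^{-3}A$. We can therefore fix $\tau$ such that

$$\varepsilon^{-3}r\le\tau\le K_1r,\qquad W(\tau)\le\varepsilon^2A,\tag{12}$$

where $K_1$ depends only on $L$. Set $K=L^{10}K_1$ and $k=A/(\Lambda\tau)^2$. From (4) and $r\le w^3/K$,

$$3\Lambda\tau<Kr\le w,\qquad k\ge L^8w^{-4},\qquad\Lambda\tau k=\sqrt{Ak}\ge L^2k^{1/4}.\tag{13}$$

### C. A Coarse Tiling

Among dyadic squares such that $\omega(Q)\le\Lambda\tau$ and $3Q$ contains a path of $\mathcal A$, choose $Q_0$ of least side. It exists because suitable large squares qualify and the finitely many paths have positive diameters. By (8), $P(X(Q_0))\le3\Lambda\tau<w$.

Say $3Q_0$ contains a member of $\mathcal A_1$. Every member of $\mathcal A_2$ then meets $3Q_0$. At least one of them does not cause $X(Q_0)$, and so lies in $5Q_0$. Thus every path of $\mathcal A$ meets $5Q_0$.

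Make $\gamma$ empty on $X(Q_0)$. It now lies in the interior of $7Q_0$, and all preceding upper bounds remain valid.

Tile $7Q_0$ by 196 dyadic squares of side $\ell(Q_0)/2$. Repeatedly split a square into four if $\omega(Q)>\Lambda\tau$, or if it is uneven and $\omega(Q)>\tau$. By (9) and (12), the process ends with at most $Ck$ squares, called *leaves*.

By minimality of $Q_0$, no path of $\mathcal A$ lies in $3Q$ for a leaf $Q$. Therefore (8) gives

$$P(\gamma\text{ meets }Q)\le2\omega(Q)+Cr\le3\Lambda\tau.\tag{14}$$

Leaves with $\omega(Q)\le\tau$ are met with probability at most $3\tau$, and we keep them as cells. The other leaves are even; call them *active*. It remains to subdivide these.

### D. A Local Direction

Fix an active leaf $Q$ and rescale it to unit side. Let $R\subset2Q$ be a rectangle with sides $l\ge b$, where $\varepsilon\le b\le1/4$. By evenness, the bound (7) becomes

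$$C\Lambda\tau\,lb/d+C\varepsilon\tau.\tag{15}$$

A path meeting $Q$ must leave $3Q$. Thus a set of diameter at most $b\in[\varepsilon,1/20]$ that meets $Q$ is met by $\gamma$ with probability at most

$$C\Lambda\tau b.\tag{16}$$

Choose $C\varepsilon^{-2}$ closed strips of width $5\varepsilon$ such that any subset of $Q$ contained in a strip of width $3\varepsilon$ lies in one of them. From now on, "strip" refers to this family. Call $\gamma$ *straight* if $\gamma\cap Q$ lies in a strip.

Outside an event of probability $C\varepsilon^{-2}r$, all discs covering $\gamma\cap Q$ have radius below $\varepsilon$. In that case $\gamma\cap Q$ is within distance $\varepsilon$ of $\Gamma\cap3Q$. Hence

$$P(\gamma\text{ is not straight})\le\nu(Q)+C\varepsilon\tau.\tag{17}$$

Mark one interior point on each edge of $H$. Let $\widehat F$ be the whole drawing with the marked points of edges outside $F$ removed. It contains no simple closed curve, and it contains $\gamma$ except for at most one *defect* point. The existence of a given type of curve in $\widehat F\cap R$ is an increasing event of the edges marked in $R$.

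Divide $Q$ into $J^2$ equal squares $q$. Call $q$ *inner* if its distance from $\partial Q$ is at least $4L/J$. For an inner $q$ and a strip $\sigma$ meeting it, let $R(\sigma,q)$ be the part of $\sigma$ whose longitudinal coordinate is within $2L/J$ of that of the center of $q$. This rectangle lies in the interior of $Q$.

A *crossing* of $R(\sigma,q)$ is a curve inside it joining its short sides. Call $\sigma$ *likely at $q$* if $\widehat F$ contains a crossing with probability greater than $3/4$.

Divide the circle of unoriented directions into $L$ equal bins. Call a bin *pinned at $q$* if some disc of radius $5L\varepsilon$, centered in $Q$, meets $R(\sigma,q)$ for every likely $\sigma$ in that bin.

*Claim:* Any two distinct unpinned bins are adjacent.

Suppose not. Strips from the two bins make an angle with sine at least $2/L$. If both meet $q$, their intersection has diameter at most $5L\varepsilon$ and lies within $L/J$ of its center. Crossings of their rectangles therefore traverse this parallelogram in the two different directions, and must meet.

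Choose likely strips $\sigma_1,\sigma_2$ from the two bins. Choose a disc $D$ of radius $5L\varepsilon$, centered in $Q$, that contains $\sigma_1\cap\sigma_2$. Since the bins are unpinned, they contain likely strips $\sigma_1',\sigma_2'$ whose rectangles miss $D$.

With positive probability, $\widehat F$ contains all four crossings $c_1,c_2,c_1',c_2'$. The three sets $c_1$, $c_2$, and $c_1'\cup c_2'$ are connected and intersect pairwise. Pairwise intersecting subtrees of a forest have a common point. But $c_1\cap c_2\subset D$, while $c_1'\cup c_2'$ misses $D$. This contradiction proves the claim.

There is consequently a deterministic direction $\theta_q$ within $\pi/L$ of all directions in unpinned bins. Call $\gamma$ *regular at $q$* if, for some strip $\sigma$ likely at $q$, we have $\gamma\cap Q\subset\sigma$ and $\gamma$ crosses $R(\sigma,q)$. Put

$$e(q)=P(\gamma\text{ meets }q\text{ and is not regular at }q).$$

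If $q$ is inner and $e(q)\le\tau$, cut it by lines of direction $\theta_q$ and spacing $1/\Lambda$. This gives at most $2L$ convex cells with at most six corners each. Every such cell $Z$ is met with probability at most $C\tau$, by the following three cases.

1) Irregular paths contribute at most $\tau$.
2) A regular path whose strip is in a pinned bin passes within $5\varepsilon$ of the disc for that bin. By (16), all pinned bins together contribute at most $CL^2\varepsilon\Lambda\tau\le C\tau$.
3) For any other regular path through a point $z\in Z$, follow it until it reaches distance $1/J$ from $z$. This piece lies in a rectangle determined by $Z$, with sides $C/J$ and $C/\Lambda$. By (15), these paths contribute at most $C\tau$.

Cut every remaining $q$ into $L^2$ squares of side $1/\Lambda$. By (16), each is met with probability at most $C\tau$. We must show that this more expensive subdivision is rarely needed.

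### E. Counting Irregular Visits

Fix a strip $\sigma$. Order its rectangles $R(\sigma,q)$, indexed by $q$, along the longitudinal coordinate $s$. They have equal lengths, and each meets at most $CL$ others. Call a rectangle unlikely if $\sigma$ is not likely at its $q$.

Among the unlikely rectangles, greedily select up to $h$ disjoint ones from the left. Do the same from the right. Let $E_Q$ be the event that, for some strip, one of these selections has $h$ members and all are crossed by $\widehat F$. This event is increasing and depends only on edges marked in the interior of $Q$. By (2),

$$P(E_Q)\le C\varepsilon^{-2}(3/4)^h\le e^{-L^2}.\tag{18}$$

Suppose that $\gamma\cap Q\subset\sigma$, that $E_Q$ fails, and that there is no defect in the interior of $Q$. We show that $\gamma$ makes irregular visits to at most $CLh$ inner squares.

Let $\Sigma\subset\mathrm{int}\,Q$ be the convex hull of the rectangles of $\sigma$. Since $\gamma$ leaves $Q$, each point of $\gamma\cap\Sigma$ is joined within $\gamma\cap\Sigma$ to an end of $\Sigma$. Let $s_1$ be the farthest coordinate so reached from the left end, and $s_2$ the farthest from the right. Set $s_1=-\infty$ or $s_2=+\infty$ if the corresponding end is not met.

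All of $\gamma\cap\Sigma$ lies in $\{s\le s_1\}\cup\{s\ge s_2\}$. Every rectangle contained in either of these two sets is crossed by $\gamma$. This includes the rectangle of every visited inner square, except for at most $CL$ squares whose rectangles contain the coordinate $s_1$ or $s_2$.

If the left selection has $h$ members, its last member is not contained in $\{s\le s_1\}$, because $E_Q$ fails. Whether or not it has $h$ members, every unlikely rectangle in $\{s\le s_1\}$ thus meets a selected one. There are at most $CLh$ of them. The same argument applies on the right, which proves the assertion.

Let $p(Q)$ be the probability that $\gamma$ meets $Q$ and that either $E_Q$ occurs or the defect lies in the interior of $Q$. A straight path meets at most $CJ$ squares $q$. Together with (14) and (17), this gives

$$\sum_{q\subset Q\text{ inner}}e(q)\le J^2\big(\nu(Q)+C\varepsilon\tau\big)+CJp(Q)+CLh\Lambda\tau.\tag{19}$$

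### F. Summing Over the Leaves

The path may seek out leaves where $E_Q$ occurs, so we bound all connected sets of leaves at once.

Join two leaves if they touch. A leaf touches at most eight leaves at least as large as itself, so this graph has at most $Ck$ edges. For a connected set $V$ of leaves, let $\bar V$ be $V$ together with its neighbors. Let $S(V)$ count the active $Q\in V$ for which $E_Q$ occurs. By (2) and (18),

$$Ee^{L^2S(V)}\le2^{|V|}.$$

For nonempty $V$, the number $2^{-|\bar V|}$ is the probability that $V$ is a cluster of independent site percolation with parameter $1/2$. Hence $\sum_V2^{-|\bar V|}\le1+Ck$, including the empty set.

The set $V_\gamma$ of leaves met by $\gamma$ is connected. Summing over its possible values gives

$$E\big[4^{-|\bar V_\gamma|}e^{L^2S(V_\gamma)}\big]\le1+Ck.$$

By (14), $E|\bar V_\gamma|\le3\Lambda\tau\sum_Q(1+\deg Q)\le C\Lambda\tau k$. Jensen's inequality now gives $L^2ES(V_\gamma)\le\log(1+Ck)+C\Lambda\tau k$. There is at most one defect, so (13) yields

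$$\sum_{Q\text{ active}}p(Q)\le1+ES(V_\gamma)\le CL^{-2}\Lambda\tau k.\tag{20}$$

Sum (19) over the active leaves, divide by $\tau$, and use (12) and (20). The number of inner squares with $e(q)>\tau$ is at most

$$Ck\big(J^2\varepsilon^2\Lambda^2+J^2\varepsilon+J\Lambda L^{-2}+L^3\Lambda\big)\le CkJ^2/L.$$

There are at most $CkJL\le CkJ^2/L$ squares that are not inner. The total number of cells is therefore at most $CkJ^2L$. Each is met with probability at most $C\tau$, and the closed exterior of $7Q_0$ is never met.

Since $kJ^2L\tau^2=A/L$, Lemma 1 gives a $(CA/L,C\tau)$-packing. For large $L$ we have $CA/L\le A/2$ and $2r\le C\tau\le Kr$. The discarded probability is at most $Kr$ by (13).

## Appendix C
## Proof of Lemma 2

Condition on $T$ throughout. For $x\ne y$, put $g(s)=P(U_x>u\mid U_y=s)$. We first show that $B=\{g>1/2\}$ is, up to a null set, an upper interval, possibly empty. For SI copulas this is immediate, since each transition operator preserves nondecreasing functions.

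Consider a t copula with correlation $\varrho\ge0$ and $\nu$ degrees of freedom, on the t scale. For $a\ge0$,

$$p_\pm(s):=P(\pm X_1>a\mid X_2=s)=G\!\left(\frac{\pm\varrho s-a}{\sqrt{\nu+s^2}}\right),$$

where $G$ is a rescaled t distribution function. The arguments have derivatives $(as\pm\varrho\nu)/(\nu+s^2)^{3/2}$. The density $G'$ is even and decreasing on $[0,\infty)$. Thus $p_+'\ge|p_-'|$ for $s\ge0$, and both $p_++p_-$ and $p_+-p_-$ are nondecreasing there.

Taking mixtures over $a$, the transition operator preserves two classes of bounded functions: odd nondecreasing functions, and even functions that are nondecreasing on the positive half-line. On the uniform scale, with symmetry about $1/2$, these classes do not depend on $\nu$.

For $u\ge1/2$, the indicator of $(u,1)$ is a sum of one function from each class. Hence $g$ is nondecreasing on $(1/2,1)$. Moreover, $g(s)\le P(U_x>1/2\mid U_y=s)$, and the right side is $1/2$ plus an odd nondecreasing function. So $g\le1/2$ on $(0,1/2)$, and $B$ is again an upper interval.

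Now let $y$ lie strictly between $x$ and $z$. Put $\tilde g(s)=P(U_z>u\mid U_y=s)$ and $I_x=1_{U_x>u}$. By conditional independence,

$$P(I_x\ne I_z)=\int\big[g(1-\tilde g)+\tilde g(1-g)\big]\ge\int\min(g,1-g)=P(I_x\ne1_{U_y\in B})=:\eta.$$

Because $B$ is an upper interval,

$$P(I_y\ne1_{U_y\in B})=\big||B|-(1-u)\big|\le\eta.$$

Thus $P(I_x\ne I_y)\le2\eta$, and $\rho_T(x,y)\le2\rho_T(x,z)$. This is trivial if $y$ is an endpoint. For $v,x,y,v'$ in that order, two applications give $\rho_T(x,y)\le2\rho_T(v,y)\le4\rho_T(v,v')$.

## Appendix D
## Proof of Proposition 2

We may assume $\Delta>0$ and $\Delta\ge16\delta$, since otherwise (6) holds for every $c\le1/16$.

Let $H$ be the dual of the block, with a separate terminal vertex at the midpoint of each boundary edge. It has at most $2n^2$ vertices. Let $F$ consist of the duals of block edges absent from $T$. It is NA. It is also a forest, since a dual cycle would disconnect $T$.

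*A random separating path.* Fix boundary sites $x,y$, with tree path $x=x_0,\ldots,x_l=y$. Draw $\xi$ independently and uniformly from $[0,1]$. Delete the first edge $x_{i-1}x_i$ for which $\rho_T(x,x_i)>\xi$, if there is one. An edge is deleted with probability at least $\rho(x,y)$.

For a block edge $vv'$, suppose the tree paths for $x,y$ and $v,v'$ overlap in $x_i,\ldots,x_j$. Given $T$, the probability that the deletion separates $v$ from $v'$ is

$$\max_{a\le j}\rho_T(x,x_a)-\max_{a\le i}\rho_T(x,x_a)\le\max_{i\le a\le j}\rho_T(x_i,x_a)\le4\rho_T(v,v').$$

If the paths share no edge, it is zero. Every block edge is therefore cut with probability at most $4\delta$.

At most one cut edge belongs to $T$. The duals of the cut edges have even degree at all nonterminal vertices, so they decompose into cycles and paths between terminals. When a deletion occurs, each boundary arc from $x$ to $y$ contains an odd number of cut edges. One of the paths thus joins these two arcs. Call it $\gamma_{xy}$, and let $\gamma_{xy}$ be empty if there is no deletion.

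This path has at most one edge outside $F$. It visits each vertex with probability at most $16\delta$, and each terminal with probability at most $4\delta$.

*Two crossing families.* Put $\Theta=n\delta/\Delta$, which is at least 1 by (3). Choose boundary sites $z_1,\ldots,z_m$ in cyclic order, including the corners, at most $\lfloor\Delta/(16\delta)\rfloor$ edges apart. We can take $m\le132\Theta$. Let arc $i$ consist of the boundary edges from $z_i$ to $z_{i+1}$.

Call a pair of distinct indices $\{i,j\}$ *heavy* if some $\gamma_{xy}$ joins arcs $i$ and $j$ with probability at least $\Delta/m^2$. We claim that two heavy pairs have four distinct, interlacing indices.

Otherwise, the heavy pairs extend to a triangulation of the $m$-gon. Color the $z_i$ on the bottom side 1, the remaining ones on the left side 2, and all others 3. By Sperner's lemma, some triangle has all three colors. Its vertex of color 3 lies on the top or right side. So an edge $\{i,j\}$ of this triangle joins sites on opposite sides of the block.

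The path $\gamma_{z_iz_j}$ is nonempty with probability at least $\Delta$. It has an end in arc $i$ or arc $j$ with probability at most $\Delta/2$. In every other nonempty case, its pair of arcs interlaces $\{i,j\}$ and is therefore not heavy. These cases have total probability below $\Delta/2$. This contradiction proves the claim.

Let $\mathcal A_1,\mathcal A_2$ be the paths joining the two interlacing heavy pairs of arcs. By planarity, every member of one meets every member of the other. Choose between the two corresponding random paths by a fair coin. Theorem 1, with $w=\Delta/(2m^2)$, gives

$$2n^2(16\delta)^{2+\kappa}\ge\Delta^3/(128m^6).$$

Substituting $\delta=\Theta\Delta/n$ and $m\le132\Theta$ yields $\Theta^9\ge c_1\Delta n^\kappa$ for an absolute $c_1>0$. Hence $\delta\ge c_1^{1/9}\Delta^{10/9}n^{-1+\kappa/9}$, which implies (6).

## Appendix E
## Proof of Proposition 3

On edge $e$, copy the previous value with probability $1-\eta_e$, and otherwise draw an independent uniform value. This copula is SI in both directions, and

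$$\rho(x,y)=u\,E\Big[1-\prod_{e\in\mathrm{path}_T(x,y)}(1-\eta_e)\Big].\tag{21}$$

*Part 1.* Use the grid $\{0,\ldots,n-1\}^2$. Set $\eta_e=1/n$ if $e$ has an endpoint in the bottom row or the left column, and $\eta_e=0$ otherwise.

Let $T_1$ consist of the left column, all rows except the bottom one, and the vertical edges from $(a,0)$ to $(a,1)$ for $a\ge1$. Let $T_2$ be its reflection in the diagonal.

If the heights of two sites differ by $d$, their path in $T_1$ has between $d$ and $d+5$ edges with $\eta_e=1/n$. The same holds in $T_2$ for the horizontal difference. Since $1-(1-1/n)^j\asymp j/n$ for $j\le n+4$, averaging in (21) proves the assertion.

*Part 2.* Set $\eta_e=\eta=n^{-5/4}$. For the uniform spanning tree of $\mathbb Z^2$, [9, Th. 1.6] states that, for $s\ge2$ and absolute positive constants,

$$P\big(d_T(x,y)<s^{-1}\|x-y\|_\infty^{5/4}\big)\le Ce^{-c_2s^4},$$

$$P\big(d_T(x,y)\ge s\|x-y\|_\infty^{5/4}\big)\le C(\log s)^qs^{-3/5}.$$

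By the first bound, (21) is bounded below for sites at distance at least $n-1$. By the second, neighbors satisfy

$$\rho\le E\min(1,\eta d_T)=\eta\int_0^{1/\eta}P(d_T>s)\,ds\le Cn^{-3/4}(\log 2n)^q.$$

Uniform spanning trees of growing boxes converge locally to this tree, which is connected [22]. Each event $\{d_T(x,y)=j\}$ depends on finitely many edges. Hence (21) converges for every pair in the block, and both estimates hold in a sufficiently large finite lattice after adjusting the constants.
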